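# Mapping Calendar Expressions to Minimal Periodic Sets: Faster Conversion, Polynomial Space, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Time granularities are conveniently defined by Calendar Algebra expressions, whereas reasoning services need periodic sets of minimal period length. Bettini, Mascetti and Wang gave a conversion between the two. It stores a whole period of every subexpression and has a worst-case bound of $O(P^{3/2})$ per operation. Here $P$ is the largest intermediate period length, which can be exponential in the input size $n$.

We improve both the time and the space. Every calendar covered by their algorithm can be converted with $O(K\log K)$ arithmetic operations, where $K=O(nP)$ counts intervals instead of instants. Every such calendar can also be converted in space polynomial in $n$. For layered calendars of bounded rank, which restrict only the use of altering-tick and include the Gregorian calendar, time $P^{1+\varepsilon}\mathrm{poly}(n)$ and space $\mathrm{poly}(n)$ are achieved *simultaneously*, for every fixed $\varepsilon>0$. For calendars of rank at most one built from grouping, shifting and altering-tick alone, the minimal period is computable in polynomial time.

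We also prove lower bounds. Even without altering-tick, deciding whether the minimal period length is 1 is PSPACE-complete, and time $P^{1-\varepsilon}\mathrm{poly}(n)$ would refute the Strong Exponential Time Hypothesis.

## 1. Introduction

The rule for the lengths of the Gregorian months fits in two lines, yet the pattern it describes repeats only after more than twelve billion seconds. Banking days, work shifts and academic terms behave similarly: their definitions are short, and combining a few of them can multiply their periods. Users prefer to write the short definitions, for instance in the *Calendar Algebra* of Ning, Wang and Jajodia (2002). Constraint solvers work on periodic sets, and their cost grows with the period length (Bettini, Wang, & Jajodia, 2002).

Bettini, Mascetti and Wang (2007), henceforth BMW, connected the two levels with an algorithm that returns a periodic representation of minimal period length. Three questions remain about this conversion: a) how much time it needs, b) how much memory it needs, and c) whether the minimal period can be obtained directly from the expression.

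Regarding a), let $P$ be the largest period length produced by BMW's formulas during the conversion. Their bounds are linear in $P$ for an operation and $O(P^{3/2})$ for the minimization that follows it (Bettini & Mascetti, 2005). Regarding b), their algorithm keeps all the granules in one period of each operand. These can be exponentially many even when the result has a single granule per period. Regarding c), BMW left open whether conversion formulas can guarantee minimality.

The goal of this paper is to address the three questions together. Our algorithms return the same minimal representation as BMW's, within the bounds below. The input size is $n$, and $K=O(nP)$ counts maximal intervals of instants. Layered calendars, basic calendars and rank are defined in Section 3.

| | Calendars | Time | Working space |
|---|---|---|---|
| BMW | all | $O(P^{3/2})$ per operation | up to order $P$ per operand |
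| Theorem 1 | all | $O(K\log K)$ arithmetic operations | $O(K)$ integers |
| Theorem 2 | all | $2^{\mathrm{poly}(n)}$ | $\mathrm{poly}(n)$ |
| Theorem 3 | layered, rank $h$ | $P^{1+\varepsilon}n^{O(h+1)}$ | $n^{1/\varepsilon+O(1)}$ |
| Theorem 4 | basic, rank $\le1$ | $\mathrm{poly}(n)$ per output granule | $\mathrm{poly}(n)$ |

The main technical contribution is Theorem 3. For bounded rank, it brings the exponent of $P$ arbitrarily close to 1 while reducing the worst-case memory from exponential to polynomial. Theorem 5 shows that the exponent cannot go below 1 under the Strong Exponential Time Hypothesis (SETH). It also answers c) for formulas that can be evaluated in polynomial time from the expression: they do not exist in general unless PTIME = PSPACE.

Sections 2 and 3 fix the notions of granularity and calendar. Section 4 presents the conversion algorithms. Section 5 treats the direct computation of the minimal period and the lower bounds. Related work is discussed in Section 6 and open problems in Section 7. Proofs are in Appendix A.

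## 2. Formal Notions of Time Granularities

We identify the granules of the bottom granularity $\bot$ with the integers, and call them *instants*. We write $[\phi]$ for 1 if $\phi$ holds and for 0 otherwise.

**Definition 1.** A *granularity* $G$ is a family of non-empty finite sets of instants $G(i)$, called *granules*, indexed by a set of integer *labels*, such that $G(i)$ entirely precedes $G(j)$ when $i<j$. Its *label function* is given by $g(x)=i$ if $x\in G(i)$, and by $g(x)=*$ if no granule covers $x$. A *run* is a maximal interval of instants inside one granule.

Arithmetic on $*$ returns $*$. A granularity is *full-integer labeled* if every integer is a label, and *empty* if none is. We say that $G$ *partitions* $H$ if they cover the same instants and each granule of $H$ is a union of granules of $G$. A *label-aligned subgranularity* of $H$ is obtained by deleting some granules of $H$ and keeping the labels of the others.

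**Definition 2.** Positive integers $(p,\nu)$ form a *period pair* of $G$ if $g(x+p)=g(x)+\nu$ for all $x$. We call $p$ a *period length* and $\nu$ a *period label distance*.

**Proposition 1.** If a non-empty granularity has a period pair, then its period pairs are exactly the positive multiples of one *minimal pair* $(P^*,N^*)$. Two instants of the same granule differ by less than $P^*$.

The *minimal representation* of $G$ consists of $(P^*,N^*)$ and the *explicit granules*, written as lists of runs. These are the granules with labels in $[\ell,\ell+N^*)$, where $\ell$ is the label of the first covered positive instant. They lie inside $(-P^*,2P^*)$. The empty granularity is given the pair $(1,1)$ and no explicit granules.

## 3. Calendar Algebra

### 3.1 The Grouping-Oriented Operations

The first three operations require full-integer labeled operands.

- $\mathit{Group}_m(G_1)$ has $i$-th granule $\bigcup_{(i-1)m<j\le im}G_1(j)$.
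- $\mathit{Shift}_m(G_1)$ has $i$-th granule $G_1(i-m)$.
- The altering-tick $\mathit{Alter}^m_{l,k}(G_2,G_1)$, with $1\le l\le m$, requires that $G_2$ partitions $G_1$. Write $G_1(i)=\bigcup_{t_{i-1}<j\le t_i}G_2(j)$. The result is obtained by replacing each $t_i$ with
$$t'_i=t_i+k\left(\left\lfloor\frac{i-l}{m}\right\rfloor+1\right).\tag{1}$$
The sequence $t'_i$ must be strictly increasing. BMW ensure this by requiring $t_i-t_{i-1}+k\ge2$, and our lower bounds respect that condition.
- $\mathit{Combine}(G_1,G_2)$ has as $i$-th granule the union of the granules of $G_2$ contained in $G_1(i)$, whenever there are any.
- $\mathit{Anchored\text{-}group}(G_1,G_2)$ requires that $G_2$ is a label-aligned subgranularity of the full-integer labeled $G_1$. For consecutive labels $i<i'$ of $G_2$, its $i$-th granule is $\bigcup_{i\le j<i'}G_1(j)$.

### 3.2 The Granule-Oriented Operations

The operator $\Delta_k^l$ keeps $l$ consecutive elements of a finite ordered set, beginning with the $k$-th. It counts from the end if $k<0$, and ignores positions that do not exist. Each selecting operation returns a label-aligned subgranularity of $G_1$.

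- $\mathit{Select\text{-}up}(G_1,G_2)$ keeps the granules that contain a granule of $G_2$.
- $\mathit{Select\text{-}down}_k^l(G_1,G_2)$ applies $\Delta_k^l$ to the granules of $G_1$ contained in each granule of $G_2$, and keeps all the granules so chosen.
- $\mathit{Select\text{-}by\text{-}intersect}_k^l(G_1,G_2)$ does the same with intersection in place of containment.

Union, intersection and difference act on the label sets of two label-aligned subgranularities of a common granularity.

Like BMW, we exclude $m=\infty$ in altering-tick and allow *Subset* only as a final step. That step attaches bounds to the representation of its operand, so we do not discuss it further.

### 3.3 Calendars

A *calendar* is a list of definitions, each applying one operation to $\bot$ or to granularities defined earlier. The last granularity is the one to be converted. An *expression* is a calendar without shared definitions. The size $n$ is the number of bits, with parameters written in binary. We assume that the preconditions of all operations hold. Working space does not include the write-only output.

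**Definition 3.** A granularity or calendar is *basic* if it is defined using only *Group*, *Shift* and *Alter*. The *rank* of $\bot$ is 0, grouping and shifting preserve rank, and
$$\operatorname{rank}\mathit{Alter}^m_{l,k}(G_2,G_1)=\max(1+\operatorname{rank}G_2,\ \operatorname{rank}G_1).$$
A calendar is *layered* if the operands of each altering-tick are basic. Its rank is the largest rank of its basic granularities.

This restriction is modeled on the layers of Ning et al. (2002). All operations other than altering-tick may be nested freely.

**Example 1.** With seconds as instants, let $\mathtt{day}=\mathit{Group}_{86400}(\bot)$. The months are obtained from $\mathit{Group}_{31}(\mathtt{day})$ by eight operations $\mathit{Alter}(\mathtt{day},\cdot)$. Five have $m=12$, and the leap-year rules have $m=48$, $1200$ and $4800$. Thus `month` is basic of rank 1. Adding business days, business months or Thanksgiving days gives a layered calendar of rank 1.

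## 4. From Calendar Algebra to Minimal Periodic Sets

### 4.1 The Conversion Process

We treat the definitions in order. For each definition $v$, we compute a candidate pair $(P_v,N_v)$, test whether the granularity is empty, and if it is not, reduce the candidate to the minimal pair. At the end we print the explicit granules of the last definition. The candidates are those of BMW.

**Proposition 2** (BMW, Propositions 1–10). Let each operand $G_a$ have minimal pair $(P_a,N_a)$. A period pair of the result is given as follows.

1. For *Group*, $N_v=N_1/\gcd(m,N_1)$ and $P_v=mN_vP_1/N_1$. For *Shift*, the pair is unchanged.
2. For *Alter*,
$$N_v=\operatorname{lcm}\left(N_1,\,m,\,\frac{P_2N_1}{\gcd(P_2N_1,P_1)},\,\frac{N_2m}{\gcd(N_2m,|k|)}\right),\qquad P_v=N_v\left(\frac{P_1}{N_1}+\frac{kP_2}{mN_2}\right).$$
3. Otherwise $P_v=\operatorname{lcm}(P_1,P_2)$ and $N_v=P_vN_a/P_a$. Here $G_a$ is $G_2$ for anchored grouping, a non-empty operand (if any) for union, and $G_1$ in the other cases.

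In case 3, an empty $G_a$ gives an empty result, which needs no further work. Throughout the paper, $P=\max_vP_v$. This is the largest period length met by BMW's algorithm with its minimization enabled.

For a non-empty granularity, put $\rho=P^*/N^*$. The next result keeps all our numbers short.

**Proposition 3.** There is a bound $E=2^{O(n^2)}$ such that all $P_v$ and $N_v$ are at most $E$. Moreover, each non-empty granularity of the calendar satisfies $1\le\rho\le2^n$, and $|x-\rho g(x)|\le E$ for every covered $x$.

A *period test* for $(p,\nu)$ checks that $g(x+p)=g(x)+\nu$ for $1\le x\le P_v$.

**Proposition 4.** For a non-empty granularity, given the prime factors of a positive multiple $c$ of $P_v/P^*$, the minimal pair can be found with at most $2\log_2c$ period tests, all with $p\le P_v$.

Hence the conversion only needs to read label functions from left to right, on intervals of length $O(P)$.

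### 4.2 The Operations as Scans

Let $g_{12}(x)=(g_1(x),g_2(x))$ if both operands cover $x$, and $g_{12}(x)=*$ otherwise. For $c\in\{g_1,g_2,g_{12}\}$ and a 0/1-valued function $w$, define
$$L_c[w](x)=\sum_{y\le x,\ c(y)=c(x)}w(y),\qquad T_c[w](x)=\sum_{y:\ c(y)=c(x)}w(y).$$
Both counts are taken to be 0 if $c(x)=*$. Put
$$f=\big[L_{g_{12}}[1]=1\big],\qquad u_a=\big[0<T_{g_{12}}[1]=T_{g_a}[1]\big]\quad(a=1,2).$$
Let $e=u_1$ for select-down and $e=[g_{12}\ne*]$ for select-by-intersect. Set $z(x)=1$ if $e(x)=1$ and $\Delta_k^l$ keeps position $L_{g_2}[ef](x)$ in a set of size $T_{g_2}[ef](x)$. Otherwise set $z(x)=0$.

**Proposition 5.** The label function $g'$ of the result is given by the following table, with value $*$ when the condition fails.

| Operation | $g'(x)$ | Condition |
|---|---|---|
| Group | $\lceil g_1(x)/m\rceil$ | none |
| Shift | $g_1(x)+m$ | none |
| Combine | $g_1(x)$ | $u_2(x)=1$ |
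| Anchored-group | $g_2(y)$, for the last $y\le x$ covered by $G_2$ | $g_1(x)\ne*$ and $y$ exists |
| Select-up | $g_1(x)$ | $T_{g_1}[u_2](x)>0$ |
| Other selections | $g_1(x)$ | $T_{g_1}[z](x)>0$ |
| Union | $g_1(x)$ if it is not $*$, else $g_2(x)$ | none |
| Intersection | $g_1(x)$ | $g_2(x)\ne*$ |
| Difference | $g_1(x)$ | $g_2(x)=*$ |

**Definition 4.** A *scan program* on an interval defines sequences $s_1,\dots,s_D$ by rules
$$s_j(x)=F_j\big(x,\ s_j(x\mp1),\ s_1(x),\dots,s_{j-1}(x)\big).$$
A *forward* scan uses $x-1$ and a *backward* scan uses $x+1$. Each scan is given an *entry value* just outside the interval. The last value it computes is its *exit value*.

**Proposition 6.** Each operation other than altering-tick is computed by $O(1)$ scans, each step of which takes $O(1)$ arithmetic operations. If the operand values are correct on $[a,b]$, the result is correct on $[a+3P_v,b-3P_v]$, whatever values are supplied elsewhere.

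### 4.3 Arbitrary Calendars

Let $r_G(p)$ be the number of runs of $G$ that start in $[1,p]$. For a definition $v$ with operands $G_a$ and result $G'$, put
$$K_v=\begin{cases}1+r_{G'}(P_v)+\sum_a r_{G_a}(P_a)&\text{for Group, Shift and Alter},\\ 1+\sum_a r_{G_a}(P_v)&\text{otherwise.}\end{cases}$$
Let $K=\sum_vK_v$. Since $K_v\le3P+1$, we have $K=O(nP)$.

**Theorem 1.** For every calendar, the minimal representation can be computed with $O(K\log K)$ arithmetic operations (gcd included) on $O(n^2)$-bit integers, storing $O(K)$ integers.

**Example 2.** For the definition of `month` in Example 1, $P=146097\cdot86400>10^{10}$, whereas $K<8000$. Taking microseconds as instants multiplies $P$ by $10^6$ and leaves $K$ unchanged.

**Theorem 2.** For every calendar, the minimal representation can be computed in working space polynomial in $n$.

### 4.4 Saving Time and Space Together

The algorithm of Theorem 2 recomputes operands on demand, and may lose a power of $P$ at each level of nesting. Procedure 1 avoids this loss. It keeps the values of *all* scans at a few cut points, so that the pieces between the cuts can be evaluated independently. Its parameter is an integer $B\ge2$.

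**Procedure 1** Sweep$(I,j,\mathit{emit})$

- **Input:** an interval $I$ and the entry values of scans $1,\dots,j$ on $I$.
- **Output:** the exit value of scan $j$. If *emit* is true, the tuples $(s_1(x),\dots,s_j(x))$ are also emitted from left to right.
- **Method:**
  1. If $I=\{x\}$, compute $s_1(x),\dots,s_j(x)$, emit them if required, and return $s_j(x)$.
  2. Cut $I$ into at most $B$ pieces of length at most $\lceil|I|/B\rceil$, in a way that depends only on $I$.
  3. For $i=1,\dots,j$, visit the pieces $J$ in the direction of scan $i$. Store the entry value of scan $i$ on $J$, which is the given value for the first piece and the preceding exit value for the others. Then call Sweep$(J,i,\text{false})$.
  4. If *emit* is true, call Sweep$(J,j,\text{true})$ on the pieces from left to right.
  5. Return the last exit value found in step 3.

**Proposition 7.** For fixed $\varepsilon>0$ and $B=\lceil(D+1)^{1/\varepsilon}\rceil$, Procedure 1 evaluates $D$ scans on $W\ge2$ positions in $O(D^2W^{1+\varepsilon})$ steps, storing $O(D^{1+1/\varepsilon}\log W)$ values.

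**Theorem 3.** Fix $\varepsilon\in(0,1]$. For layered calendars of rank $h$, one algorithm computes the minimal representation in time $P^{1+\varepsilon}n^{O(h+1)}$ and working space $n^{1/\varepsilon+O(1)}$.

## 5. Minimal Periods and Lower Bounds

For granularities like `month`, the dependence on $P$ can be removed.

**Theorem 4.** For basic calendars of rank at most 1, the minimal pair can be computed in time polynomial in $n$, and so can each explicit granule.

The next theorem limits further improvements. SETH states that, for every $\delta>0$, there is a $k$ such that $k$-SAT on $q$ variables cannot be solved in time $O(2^{(1-\delta)q})$ (Impagliazzo & Paturi, 2001).

**Theorem 5.**

1. Deciding whether $P^*=1$ is PSPACE-complete. Hardness holds for expressions without altering-tick whose minimal representation has constant size. For some $\gamma>0$, the problem cannot be decided in space $O(n^\gamma)$, even on these expressions.
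2. Under SETH, there is no $\delta>0$ for which these expressions can be converted in time $P^{1-\delta}\mathrm{poly}(n)$.
3. For basic expressions of rank 2, deciding whether $N^*=1$ is coNP-hard.
4. There is a constant $d_0$ such that deciding whether $P^*=1$ is coNP-hard for expressions with at most $d_0$ operations.

The expressions in parts 1 and 2 are layered of rank 0, so these bounds apply to the setting of Theorem 3. By part 1, no conversion runs in time polynomial in its input and output together, unless PTIME = PSPACE. By parts 3 and 4, unless PTIME = NP, Theorem 4 extends neither to rank 2 nor to every fixed number of arbitrary operations.

## 6. Related Work

The closest work is that of BMW, from which we take the problem, the candidate periods and the idea of minimizing after each operation. String representations of granularities were studied by Wijsen (2000), and automata by Dal Lago, Montanari and Puppis (2007). Puppis (2006) converted Calendar Algebra to that setting in order to compare expressiveness. Once a period has been written out as a string, its shortest period can be found in linear time (Knuth, Morris, & Pratt, 1977). We therefore claim no novelty for lowering the exponent $3/2$ of the minimization step alone. Our algorithms avoid storing that string.

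Several of our tools are known. The prime-by-prime reduction of Proposition 4 appears in Woods (2005), who also tested periods of Ehrhart quasi-polynomials with lattice-point methods. Procedure 1 is a form of recursive checkpointing, as used for automatic differentiation (Griewank, 1992) and forward-backward inference (Binder, Murphy, & Russell, 1997). Here it handles arbitrarily many alternations of direction. Theorem 4 applies to calendars the Fourier search and counting argument with which Liu, Tang and Tao (2026) removed integer factoring from Woods's algorithm.

As for hardness, Demri (2006) proved that equivalence of extended single-string automata, a different formalism for granularities, is PSPACE-complete. Theorem 5(4) is similar in spirit to the hardness of short Presburger sentences (Nguyen & Pak, 2017), but its proof uses the ability of select-down to count. We know of no earlier polynomial-space conversion, or lower bound on conversion, for Calendar Algebra.

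## 7. Conclusion and Future Work

We have shown that minimal periodic representations can be computed in time nearly linear in the number of intermediate runs or, alternatively, in polynomial space. For layered calendars of bounded rank, polynomial space is compatible with time $P^{1+\varepsilon}\mathrm{poly}(n)$, and this exponent is optimal up to $\varepsilon$ under SETH.

We do not know whether the simultaneous bound holds with unrestricted altering-tick. Our results are worst-case bounds, and an experimental comparison with BMW's implementation remains to be done.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The pairs $(p,\nu)\in\mathbb Z^2$ with $g(x+p)=g(x)+\nu$ for all $x$ form a group. Since some instant is covered, $p=0$ forces $\nu=0$. Thus the group embeds in $\mathbb Z$ and is cyclic. It contains a positive pair, so it has a positive generator $(P^*,N^*)$. Finally, $\max G(i)<\min G(i+N^*)=\min G(i)+P^*$. ∎

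### A.2 Proof of Proposition 3

**Ratios.** By Proposition 2, the ratio $\rho'$ of a non-empty result is $m\rho_1$ for *Group* and $\rho_1+k\rho_2/m$ for *Alter*. In the other cases it is the ratio of a non-empty operand. The results of *Group* and *Alter* are full-integer labeled, so their ratios are at least 1. Hence all ratios are at least 1.

A definition multiplies the largest ratio by at most $m$ or $1+|k|$, so all ratios are at most $2^n$. Let $\mu\le2^n$ be the product of the parameters $m$ of all altering-ticks. By induction, the denominator of each ratio divides the product of those parameters seen so far. Thus every $\mu\rho$ is an integer.

**Periods.** Let $Q$ be a common period length of the granularities defined so far. Only *Group* and *Alter* can force it to change. After *Group*, $mQ$ is a common period length.

For *Alter*, take $\nu=\mu mQ$. Since $\rho_1\nu$ is a multiple of $Q$, we have $t_{i+\nu}=t_i+\rho_1\nu/\rho_2$. By (1), $t'_{i+\nu}=t'_i+\rho'\nu/\rho_2$. The number $\rho'\nu=(\mu\rho')mQ$ is also a multiple of $Q$, so $G'(i+\nu)=G'(i)+\rho'\nu$. Hence $\rho'\nu\le2^{3n}Q$ is a new common period length.

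The final $Q$ is therefore at most $2^{3n^2}$. It bounds both components of every minimal pair, and the formulas of Proposition 2 then give $P_v,N_v\le2^{O(n^2)}$.

**Offsets.** Suppose that $E_0$ bounds $|x-\rho g(x)|$ for the operands. Grouping and shifting add at most $|m|\rho_1$ to this bound. Anchored grouping adds at most $Q$, by Proposition 1 and because $G'(i)\supseteq G_2(i)$. Combining, selecting and set operations only retain instant-label pairs of their operands. The two ratios in a union of non-empty operands agree, since otherwise granules with nearby large labels would be out of order.

For *Alter*, let $x\in G'(i)$. Comparison with an instant of $G_2(t'_i)$ gives $|x-\rho_2t'_i|\le Q+E_0$. An instant of $G_2(t_i)\subseteq G_1(i)$ gives $|\rho_2t_i-\rho_1i|\le2E_0$. By (1), $|t'_i-t_i-ki/m|\le|k|$.

In all cases the new bound is at most $3E_0+Q+2^{2n}$. After at most $n$ definitions it is $2^{O(n^2)}$. ∎

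### A.3 Proof of Proposition 4

Both sides of the tested identity increase by $N_v$ when $x$ increases by $P_v$. Thus the test decides whether $(p,\nu)$ is a period pair.

Start from $(P_v,N_v)$. For each prime $\pi\mid c$, divide the current pair by $\pi$ as long as the quotient is integral and passes the test. By Proposition 1, the current pair is always $\alpha(P^*,N^*)$ with $\alpha\mid c$, and a division succeeds exactly when $\pi\mid\alpha$. So the process ends with $\alpha=1$. There are at most $\log_2c$ successes, and one failure per prime. ∎

### A.4 Proof of Proposition 5

The function $f$ marks the first instant of each non-empty intersection $G_1(i)\cap G_2(j)$. We have $u_a(x)=1$ exactly when the intersection containing $x$ is a whole granule of $G_a$, that is, when this granule is contained in a granule of the other operand. This gives the rows for combining and select-up.

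For the other selections, fix $G_2(j)$. The product $ef$ marks one instant of $G_2(j)$ for each granule of $G_1$ in the set to which $\Delta_k^l$ is applied. If $x\in G_2(j)$ and $e(x)=1$, then $L_{g_2}[ef](x)$ is the position in that set of the granule containing $x$, and $T_{g_2}[ef](x)$ is the size of the set. So a granule is selected exactly when $z=1$ somewhere in it.

For anchored grouping, the last $y\le x$ covered by $G_2$ carries the greatest label of $G_2$ not exceeding $g_1(x)$. For the set operations, $g_1$ and $g_2$ are restrictions of one label function to sets of whole granules. Grouping and shifting are immediate. ∎

### A.5 Proof of Proposition 6

Among the instants where $c\ne*$, those with a given value of $c$ are consecutive. So $L_c[w]$ is computed by a forward scan that keeps the last value of $c$ other than $*$, together with a sum that restarts when this value changes. A backward scan gives the symmetric sum $R_c[w]$, and $T_c[w]=L_c[w]+R_c[w]-w$ wherever $c\neq *$. Pointwise functions are scans that ignore their previous value.

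For the operations that use counts, $P_v$ is a period length of both operands. If $c(x)\ne*$, then $c(x\pm P_v)$ is therefore different from both $*$ and $c(x)$. Each sum restarts between that position and $x$. Thus the counts at $x$ are correct as soon as $c$ and $w$ are correct on $[x-P_v,x+P_v]$. The formulas nest counts at most three deep, which gives the margin $3P_v$.

For anchored grouping, a forward scan keeps the last label of $G_2$. If $G_2$ is non-empty, it covers an instant of $[x-P_v,x]$. If it is empty, the result is the constant $*$. ∎

### A.6 Proof of Theorem 1

For each granularity we store a sorted array of the labeled runs in one minimal period. By periodicity and binary search, each of $g(x)$, $\min G(i)$ and $\max G(i)$ costs $O(\log K)$ operations. We first compute the runs of the result in one candidate period.

For *Alter*, precompute the maximal intervals covered by $G_2$ in one period, or note that it covers every instant. For $0\le i\le N_v$, compute $t_i=g_2(\max G_1(i))$ and then $t'_i$. The runs of $G'(i)$ are the intersections of the covered intervals with
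$$[\min G_2(t'_{i-1}+1),\ \max G_2(t'_i)].$$
They are listed in time $O(\log K)$ plus a constant per run. Since $N_v\le r_{G'}(P_v)$, the total is $O(K_v\log K)$. Grouping and shifting are handled in the same way, with the single operand as $G_2$ and with $t'_i=mi$ or $t'_i=i-m$.

For the other operations, merge the runs of the operands on $[1-3P_v,4P_v]$. This cuts the interval into $O(K_v)$ segments on which $g_1$ and $g_2$ are constant. Contracting each segment to a point preserves the order, inclusions and intersections of granules, so Proposition 5 applies to the contracted sequences. The argument of A.5 applies to the segments containing $x$ and $x\pm P_v$. Hence $O(1)$ scans over the segments give $g'$ on $[1,P_v]$. We then join adjacent segments with equal labels, also across the ends of the period.

Let $c=r_{G'}(P_v)=O(K_v)$. If $c=0$, the result is empty. Otherwise $c=(P_v/P^*)\,r_{G'}(P^*)$, so we factor $c$ by trial division and apply Proposition 4. Each test compares two lists of $O(c)$ runs. Summing over $v$ gives the stated bounds, and Proposition 3 bounds the integers involved. ∎

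### A.7 Proof of Theorem 2

We evaluate $g'(x)$ recursively. For an operation other than *Alter*, we use Proposition 5. By A.5, each count or search is a loop over the instants within distance $P_v$ of its argument.

For *Alter*, $t_i=g_2(y)$ for the greatest $y$ with $g_1(y)=i$. By Proposition 3, a loop over $|y|\le2^n|i|+E$ finds this $y$. If $g_2(x)=*$, then $g'(x)=*$. Otherwise $g'(x)$ is the unique $i$ with $t'_{i-1}<g_2(x)\le t'_i$, and a loop over $|i|\le|x|+E$ finds it.

The recursion has depth at most $n$ and keeps $O(1)$ integers per level. A call on $x$ makes calls on arguments of absolute value at most $2^n|x|+2^{O(n^2)}$. Starting from $|x|=O(P)$, all integers therefore have $O(n^2)$ bits.

Emptiness tests, period tests and the printing of explicit granules are loops over such evaluations. We apply Proposition 4 with $c=P_v$, factored by trial division. ∎

### A.8 Proof of Proposition 7

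Scans $1,\dots,i$ on a piece are determined by their entry values on that piece. When step 3 calls Sweep$(J,i,\text{false})$, the entries of scans $1,\dots,i-1$ were stored in earlier rounds, and that of scan $i$ has just been stored. Correctness follows by induction on $|I|$ and, within a call, on $i$.

The intervals form a tree with fewer than $2W$ nodes and depth at most $r=\lceil\log_BW\rceil$. A call on an interval makes at most $D+1$ calls on each child. Hence each interval receives at most
$$(D+1)^r\le(D+1)W^{\log_B(D+1)}\le(D+1)W^\varepsilon$$
calls. Passing the entry values and evaluating a leaf cost $O(D)$ steps per call. At most $r+1$ calls are active at once, and each stores $O(DB)$ values. ∎

### A.9 Proof of Theorem 3

A basic granularity covers every instant, so it is determined by the increasing function $\beta(i)=\max G(i)$. For $\bot$ we have $\beta(i)=i$. For *Group*, *Shift* and *Alter* we have, respectively,
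$$\beta'(i)=\beta_1(mi),\qquad \beta'(i)=\beta_1(i-m),\qquad \beta'(i)=\beta_2(t'_i),\tag{2}$$
where $t'_i$ is obtained from $t_i=g_2(\beta_1(i))$ by (1). Moreover, $g(x)=\min\{i:\beta(i)\ge x\}$ is found by binary search over $|i|\le|x|+E$. As in A.7, all arguments have $O(n^2)$ bits.

An evaluation of $\beta$ follows a chain of at most $n$ operands $G_1$. At each altering-tick on the chain, it makes $O(n^2)$ evaluations of $\beta_2$, which has smaller rank. By induction on rank, $\beta$ and $g$ can be evaluated in time $n^{O(h+1)}$. The recursion has depth $O(n)$, so the space is polynomial in $n$ independently of $h$.

To treat a definition $v$, build one scan program for all definitions up to $v$. A basic granularity contributes one pointwise scan, evaluated as above. A granularity already known to be empty contributes the constant $*$. Since the calendar is layered, every other definition is covered by Proposition 6. The program has $D=O(n)$ scans.

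Let $P'\le P$ be the largest candidate length so far. To obtain the label function of $v$ on an interval of length $O(P_v)$, run the program with an extra margin of $3nP'$ on each side. By Proposition 6 and induction over the definitions, the values on the desired interval are correct. The values in the margins also have $O(n^2)$ bits, since they are counts, or basic labels transformed by at most $n$ groupings and shifts.

We have $W=O(nP)$. By Proposition 7, the labels are produced from left to right in time $P^{1+\varepsilon}n^{O(h+1)}$ and space $n^{1/\varepsilon+O(1)}$.

One such stream decides emptiness. Two streams, advanced in turn, perform a period test. We factor $P_v$ by trial division and apply Proposition 4, which takes $O(n^2)$ tests per definition. For the last definition, one stream finds the first covered positive instant and another prints the explicit granules. In all, $O(n^3)$ streams are used, at most two at a time. ∎

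### A.10 Proof of Theorem 4

We use two earlier results. First, in fixed dimension, the integer points of a rational polytope can be counted in polynomial time (Barvinok, 1994).

The second is Proposition 3.2 of Liu et al. (2026). Let $b$ be a $d$-periodic integer sequence with $d\ge2$, and let $\Lambda$ be the least power of two with $\Lambda\ge2d^2$. For $M\mid\Lambda$ and $0\le a<M$, put
$$C_j=\frac1d\sum_{t=1}^db(t)b(t+j),\qquad U_M(a)=C_0+2\sum_{j=1}^{M-1}\Big(1-\frac jM\Big)C_{j\Lambda/M}\;\kappa\Big(\Big\|\frac{aj}M\Big\|\Big).$$
Here $\kappa(s)=1+4s-48s^2+64s^3$, and $\|\cdot\|$ is the distance to the nearest integer. If $C_0>0$, an index $k$ with non-zero discrete Fourier coefficient $\hat b(k)$ can be found from $C_0$, using $\log_2\Lambda$ exact evaluations of $U$ and $O(\log\Lambda)$ further arithmetic operations.

**A closed form.** Call $\lfloor(\alpha i+\alpha')/m\rfloor$, with integers $\alpha,\alpha'\ge0$, a *floor term*. In rank at most 1, the operand $G_2$ of every altering-tick has an affine function $\beta_2$, say with slope $\lambda$. Then (2) becomes
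$$\beta'(i)=\beta_1(i)+\lambda k\big(\lfloor(i-l)/m\rfloor+1\big).$$
By induction, $\beta$ is an integer combination of $O(n)$ floor terms, computable in polynomial time. Their denominators divide the number $\mu$ of A.2. Hence the granule lengths $\varphi(i)=\beta(i+1)-\beta(i)$ have period $d=2\mu$. The least period of $\varphi$ is $N^*$, and $P^*=\beta(N^*)-\beta(0)$.

**The search.** Maintain a divisor $\nu$ of $N^*$, initially 1, and let $b(i)=\varphi(i+\nu)-\varphi(i)$. If $C_0=0$, then $\nu=N^*$. Otherwise find $k$ with
$$\hat b(k)=\big(\exp(2\pi\sqrt{-1}\,k\nu/d)-1\big)\hat\varphi(k)\ne0.$$
Since both factors are non-zero, $q=d/\gcd(d,k)$ divides $N^*$ and does not divide $\nu$. Replace $\nu$ by $\operatorname{lcm}(\nu,q)$. This at least doubles $\nu$, so there are at most $\log_2d=O(n)$ updates.

**The sums.** The sequence $b$ is a combination of $O(n)$ floor terms. Expanding $C_0$ and $U_M(a)$ gives $O(n^2)$ sums over $t$, or over $t$ and $j$. Up to rational coefficients, each factor of a summand counts integers satisfying linear inequalities:

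- A floor term at $i\ge0$ counts the $y\ge1$ with $my\le\alpha i+\alpha'$.
- The factor $M-j$ counts the $y$ with $1\le y\le M-j$.
- Let $z$ be the unique integer with $0\le aj-Mz\le M-1$. Then $M\|aj/M\|$ counts the $y\ge1$ with $y\le aj-Mz$ and $y\le M-(aj-Mz)$.

A summand has two factors of the first kind, at most one of the second, and at most three of the third. So each sum counts the integer points of a polytope of dimension at most 9, and Barvinok's algorithm evaluates it in polynomial time.

Finally, the first explicit label $g(1)$ is found by binary search, and $G(i)=[\beta(i-1)+1,\beta(i)]$. ∎

### A.11 Proof of Theorem 5

We identify a set of instants with the corresponding label-aligned subgranularity of $\bot$. All Boolean operations are available on these sets. For $0\le a<b\le C$, define
$$I(C,a,b)=\mathit{Select\text{-}down}_{a+1}^{b-a}(\bot,\mathit{Group}_C(\bot))=\{t:a\le(t-1)\bmod C<b\}.$$

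#### Part 1

Membership in PSPACE follows from Theorem 2. For hardness, take a quantified Boolean formula $Q_qx_q\cdots Q_1x_1\,\phi$. Deciding its truth is PSPACE-complete under logarithmic-space reductions (Stockmeyer & Meyer, 1973).

Let an instant $t$ assign to $x_j$ the bit of weight $2^{j-1}$ in $(t-1)\bmod2^q$. Replacing each $x_j$ in $\phi$ by $I(2^j,2^{j-1},2^j)$ defines the set $Y_0$ of satisfying instants. The expression
$$\mathit{Ex}_j(Y)=\mathit{Select\text{-}down}_1^{2^j}\big(\bot,\mathit{Select\text{-}up}(\mathit{Group}_{2^j}(\bot),Y)\big)$$
is the union of the aligned blocks of length $2^j$ that meet $Y$. If $Y$ does not depend on $x_1,\dots,x_{j-1}$, this is existential quantification over $x_j$. Put $Y_j=\mathit{Ex}_j(Y_{j-1})$ if $Q_j=\exists$, and $Y_j=\bot\setminus\mathit{Ex}_j(\bot\setminus Y_{j-1})$ otherwise.

Then $Y_q$ is $\bot$ if the formula is true and is empty if it is false. So $Y_q\cup I(2,0,1)$ has minimal pair $(1,1)$ or $(2,2)$, respectively. In both cases its only explicit granule is $\{1\}$. The expression has polynomial size and can be written in logarithmic space.

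By the space hierarchy theorem, some language is decidable in quadratic space but not in linear space. It reduces to our problem in logarithmic space, with inputs of length $s$ mapped to expressions of size $O(s^c)$ for some $c$. An algorithm using space $O(n^{1/c})$ would decide that language in linear space, a contradiction.

#### Part 2

Apply the same construction to a $k$-CNF formula with all $q$ variables existentially quantified. Every candidate length divides $2^q$, and $n=\mathrm{poly}(q)$ for fixed $k$. A conversion in time $P^{1-\delta}\mathrm{poly}(n)$, with $0<\delta<1$, would solve $k$-SAT in time $2^{(1-\delta)q}\mathrm{poly}(q)$ for every $k$. This contradicts SETH.

#### Part 3

It is coNP-complete to decide whether given classes $l_j\bmod m_j$, for $1\le j\le s$, cover the integers (Stockmeyer & Meyer, 1973; Garey & Johnson, 1979, problem AN2). We may assume $s\ge1$ and $m_j\ge2$. Let $c(i)$ be the number of classes that contain $i$. Define
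$$\mathit{Bump}^m_{l,k}(F,G)=\mathit{Shift}_{l-1}\Big(\mathit{Alter}^m_{2,-k}\big(F,\mathit{Alter}^m_{1,k}(F,\mathit{Shift}_{1-l}(G))\big)\Big).$$
By (1), this adds $k\,[i\equiv l \pmod m]$ to the boundary $t_i$ of $G$, measured in granules of $F$.

Put $M=4s+4$ and $F=\mathit{Bump}^M_{0,1}(\bot,\mathit{Group}_4(\bot))$, so that $\beta_F(y)=4y+[M\text{ divides }y]$. Starting from $\mathit{Group}_M(F)$, apply $\mathit{Bump}^{m_j}_{l_j,1}(F,\cdot)$ for each $j$. This gives $t_i=Mi+c(i)$. Since $0\le c(i)<M$, the $i$-th granule ends at $4Mi+4c(i)+[c(i)=0]$. Now apply $\mathit{Bump}^{m_j}_{l_j,-4}(\bot,\cdot)$ for each $j$, obtaining
$$\beta(i)=4Mi+[c(i)=0].$$

Every altering-tick satisfies $t_i-t_{i-1}+k\ge2$. This is immediate for $F$. In the first series, granules start with $4s+4$ granules of $F$ and undergo $2s$ alterations with $|k|=1$. In the second, they start with at least $12s+15$ instants and undergo $2s$ alterations with $|k|=4$.

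The expression is basic, of rank 2 and of polynomial size. We have $N^*=1$ exactly when $\beta$ is affine, that is, when the bounded function $[c(i)=0]$ is constant. Since some integer is covered, this holds exactly when all integers are covered.

#### Part 4

Given positive integers $a,b,c$, it is NP-complete to decide whether $ax^2+by=c$ has a solution in positive integers (Manders & Adleman, 1978; Garey & Johnson, 1979, problem AN8). Put $H=(a+b)c+1$. On integer tuples $(z_0,z_1,z_2,z_3)=(u,v,x,y)\in[0,H)^4$, consider the condition
$$1\le x,y\le c\quad\text{and}\quad\big((1\le u\le x\ \wedge\ v<ax)\ \vee\ (u\le0\ \wedge\ v<by)\big).\tag{3}$$
For fixed $x,y\in[1,c]$, exactly $ax^2+by$ pairs $(u,v)$ satisfy it. It consists of nine inequalities $\sum_j\alpha_jz_j\ge\gamma$, with $|\alpha_j|,|\gamma|\le H$.

We pack tuples into integers by Kronecker substitution. Let $M=16H^2$ and $z=\sum_jz_jM^j$. For each inequality, choose $A\in[1,M^4]$ congruent to $\sum_j\alpha_jM^{3-j}$ modulo $M^4$. Then
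$$Az\equiv M^3\sum_j\alpha_jz_j+\eta\pmod{M^4},\qquad|\eta|\le6H^2M^2<M^3/2.$$
Since $|\sum_j\alpha_jz_j-\gamma|\le5H^2$, the inequality holds exactly when
$$(Az-\gamma M^3+M^3/2)\bmod M^4<M^4/2.$$
This says that $Az\bmod M^4$ lies in a specified union of at most two intervals.

Let $W$ be the product of the nine numbers $A$. An instant $t$ *encodes* the tuple if $t-1\equiv Wz\pmod{WM^4}$. The encoding instants form the set
$$I(W,0,1)\cap\bigcap_{j=0}^3I(WM^{j+1},0,WM^jH).$$
For such an instant and $\omega=W/A$, we have $(t-1)\bmod\omega M^4=\omega\,(Az\bmod M^4)$. Each inequality is therefore expressed by a union of at most two sets $I(\omega M^4,\cdot,\cdot)$. So the set $Y$ of instants encoding solutions of (3) is defined with a bounded number of operations.

Each granule of $G=\mathit{Group}_{WM^2}(\bot)$ fixes the digits $x$ and $y$. It contains $ax^2+by$ instants of $Y$ if $1\le x,y\le c$, and none otherwise. Let
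$$Z_k=\mathit{Select\text{-}up}\big(G,\mathit{Select\text{-}down}_k^1(Y,G)\big),$$
which consists of the granules containing at least $k$ instants of $Y$. Then $Z_c\setminus Z_{c+1}$ is non-empty exactly when the equation is solvable.

Finally, consider $\bot\setminus\mathit{Select\text{-}down}_1^1(\bot,Z_c\setminus Z_{c+1})$. If the equation has no solution, this is $\bot$ and $P^*=1$. Otherwise it is a non-empty proper subset of the instants, and $P^*>1$. The number of operations is bounded by an absolute constant, and all parameters are computable in polynomial time. ∎
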